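\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\Nb{{\overline{\mathbb{N}}}}
\def\cc{{\mathfrak{c}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\coz}{coz}
\DeclareMathOperator{\Clop}{Clop}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Subadditive null sequences]{Subadditive null sequences and limited sets in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the bounded subsets of a real Banach space on which every pointwise null sequence of lower semicontinuous subadditive functions converges uniformly. For linear functionals, the corresponding sets are the limited sets. We characterize the subadditive ones by submeasures on the dual ball. In $C(K)$, when $K$ is a compact $F$-space, they are the weakly precompact sets, as in the linear theory. On the other hand, we construct in ZFC an infinite compact space $K$ such that $C(K)$ is a Grothendieck space in which they are only the relatively norm compact sets. As a consequence, a closed convex cone can exclude the Josefson--Nissenzweig phenomenon for linear functionals without excluding it for subadditive functions.
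\end{abstract}
\maketitle
M.S.C. 2020: 46B20, 46E15, 28A12, 39B62, 49K27.

\section{Introduction}
Let $Z$ be a real Banach space. By a \emph{null sequence} on $Z$ we mean a sequence $(p_n)_{n\in\N}$ of lower semicontinuous functions $p_n:Z\to\R$ such that
\begin{equation}\label{eq11}
p_n(y+z)\le p_n(y)+p_n(z),\qquad \lim_{n\to\infty}p_n(z)=0\qquad (y,z\in Z).
\end{equation}
The linear null sequences are the weak$^*$ null sequences of $Z^*$. By the Josefson--Nissenzweig theorem \cite[Chapter XII]{Di}, in infinite dimension they need not converge uniformly on the unit ball $B_Z$. Normalized multipliers may therefore vanish in the limit. To prevent this, Bachir and Blot \cite{BB} use a constraint of the form
\begin{equation}\label{eq12}
\forall z\in C,\ \exists c_z\in\R,\ \forall n\in\N,\qquad p_n(z)\le c_z\lambda_n,
\end{equation}
where $C\subset Z$ is closed and convex, $\lambda_n\ge0$ and $\lambda_n\to0$. We consider two properties of such a set $C$.
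\vskip1mm\noindent
{\bf (L)}: Every linear null sequence which satisfies \eqref{eq12} for some such $(\lambda_n)$ converges uniformly on $B_Z$.
\vskip1mm\noindent
{\bf (S)}: Every null sequence which satisfies \eqref{eq12} for some such $(\lambda_n)$ converges uniformly on $B_Z$.
\vskip1mm
Proposition 3.5 of \cite{BB} gives (L) when $C$ has nonempty relative interior and its closed affine hull has finite codimension; see \cite{LY,LLZZ} for this condition in control theory. The lemma behind it, \cite[Lemma 3.3]{BB}, is proved for subadditive functions. Together with Lemma \ref{lem31}(ii) below, it gives (S) under the same assumptions. This leads us to ask whether the subadditive theory says more than the linear one.

The question also makes sense without a constraint. A bounded set $A\subset Z$ is \emph{limited} if every linear null sequence converges uniformly on $A$. We call $A$ \emph{s-limited} if every null sequence converges uniformly on $A$. By Lemma \ref{lem31} and a theorem of Bourgain and Diestel \cite{BD},
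\begin{equation}\label{eq13}
\text{relatively compact}\ \Rightarrow\ \text{s-limited}\ \Rightarrow\ \text{limited}\ \Rightarrow\ \text{weakly precompact},
\end{equation}
where \emph{weakly precompact} means that each sequence in $A$ has a weakly Cauchy subsequence. Our problems are the following.
\vskip1mm\noindent
{\bf (Q1)}: Which sets are s-limited? Is every limited set s-limited?
\vskip1mm\noindent
{\bf (Q2)}: Does (L) imply (S)?
\vskip1mm
For sublinear $p_n$, the Hahn--Banach theorem reduces both problems to the linear case. Without homogeneity, $p_n$ may have no linear minorant other than $0$. We show that limited sets are nevertheless s-limited in $C(K)$ when $K$ is a compact $F$-space, for instance in $\ell_\infty$. We then construct a space $C(K)$ in which all weakly precompact sets are limited, while only the relatively compact sets are s-limited. This space also gives a negative answer to (Q2).

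The linear theory for $F$-spaces is due to Phillips \cite{Ph}, Grothendieck \cite{Gr} and Seever \cite{Se}. Limited sets are related to the differentiability of convex functions in \cite{Ba}. Convergence theorems in the line of Brooks and Jewett \cite{BJ} assume that each term of the sequence is additive and exhaustive, and we assume neither. The closest positive result known to us is Drewnowski's extension of Rosenthal's $\ell_\infty$-theorem to operators with values in arbitrary topological vector spaces (see \cite{Dr}). The splitting and averaging in Lemma \ref{lem33} belong to that circle of ideas. On the negative side, the gap between measures and submeasures goes back to the pathological submeasures of Herer and Christensen \cite{HC}. Sobota and \.Zuchowski \cite{SZ} recently exhibited such a gap for the Nikodym boundedness property of ideals on $\N$. Transfinite constructions of Grothendieck spaces $C(K)$ go back to Haydon \cite{Ha} and Talagrand \cite{Ta}. The new feature of ours is that each step destroys sequences of measures while preserving, with no loss, every convergent sequence of submeasures. We have not found (Q1) or (Q2) in the literature.

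The paper is arranged as follows. Section 2 states the main results. Section 3 contains the lemmas on null sequences. Section 4 constructs the compact space. Section 5 proves the results of Section 2, and Section 6 gives two further consequences.

\section{The main results}
We begin with notation. Compact spaces are Hausdorff. For $x\in C(K)$ we put $\coz x:=\{x\neq0\}$; such sets are the \emph{cozero sets}. A compact space $K$ is an \emph{$F$-space} if each bounded continuous function on a cozero set extends continuously to $K$ \cite[14.25]{GJ}. The spaces $\ell_\infty(X)$, $L_\infty[0,1]$ and $\ell_\infty/c_0$ are of the form $C(K)$ with $K$ an $F$-space. A Banach space is a \emph{Grothendieck space} if the weak$^*$ null sequences of its dual are weakly null.

A \emph{submeasure} on an algebra of sets is a function $\phi$ with values in $[0,1]$ such that $\phi(\emptyset)=0$, and $\phi(E)\le\phi(F)+\phi(G)$ whenever $E\subset F\cup G$. For a nonempty bounded set $A\subset Z$ and a sequence $(\phi_n)$ of submeasures defined on all the subsets of $B_{Z^*}$, we use the following conditions.
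\begin{enumerate}
\item[(C1)] For all $\eps>0$ and $z\in Z$, $\ \phi_n(\{g:|g(z)|>\eps\})\to0$.
\item[(C2)] For all $\eps>0$, $\ \sup_{a\in A}\phi_n(\{g:|g(a)|>\eps\})\to0$.
\end{enumerate}
Our first result identifies the difference between the two notions.

\begin{theorem}\label{thm21}
Let $A$ be a nonempty bounded subset of a Banach space $Z$.
\begin{enumerate}
\item $A$ is s-limited if and only if {\rm(C1)} implies {\rm(C2)} for all sequences of submeasures.
\item $A$ is limited if and only if {\rm(C1)} implies {\rm(C2)} for all sequences of finitely additive probabilities.
\end{enumerate}
\end{theorem}

The next two results show that both extremes in \eqref{eq13} occur among Grothendieck spaces $C(K)$.

\begin{theorem}\label{thm22}
Let $K$ be a compact $F$-space. A bounded subset of $C(K)$ is s-limited if and only if it is weakly precompact.
\end{theorem}

\begin{theorem}\label{thm23}
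There exists, in ZFC, an infinite zero-dimensional compact space $K$ with the following properties.
\begin{enumerate}
\item $C(K)$ is a Grothendieck space, and all its weakly precompact subsets are limited.
\item Every s-limited subset of $C(K)$ is relatively norm compact.
\end{enumerate}
\end{theorem}

In particular, in this space the unit ball of each subspace isomorphic to $c_0$ or $\ell_2$ is limited and is not s-limited. The last result concerns (Q2). For $t\in K$ we set
$$Z_t:=\{x\in C(K):x(t)=0\},\qquad C_t:=\{x\in Z_t:x\le0\},$$
and we regard $C_t$ as a closed convex cone of the Banach space $Z_t$.

\begin{theorem}\label{thm24}
\begin{enumerate}
\item If $K$ is a compact $F$-space, then $C_t$ has {\rm(S)} for every $t\in K$.
\item For the space $K$ constructed for Theorem \ref{thm23}, the cone $C_t$ has {\rm(L)} for every $t\in K$, and it fails {\rm(S)} for some $t\in K$.
\end{enumerate}
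\end{theorem}

\begin{remark}
The cone $C_t$ spans $Z_t$, and its interior is empty when $t$ is not isolated. So part (1) is not covered by \cite[Lemma 3.3]{BB}.
\end{remark}

Theorem \ref{thm22} rests on averages whose length is fixed in advance (Lemma \ref{lem33}). Theorem \ref{thm23} rests on a space in which the averages needed to control linear functionals have unbounded length, so that submeasures escape this control (Lemmas \ref{lem42} and \ref{lem43}).

\section{Preliminary results on null sequences}
Besides \eqref{eq13}, we shall use two classical facts on a compact space $K$, both from \cite{Gr}.
\begin{enumerate}
\item[(G1)] A bounded set $\mathcal M\subset C(K)^*$ is relatively weakly compact if and only if $\sup_{\mu\in\mathcal M}|\mu(O_j)|\to0$ for each sequence $(O_j)$ of pairwise disjoint open sets.
\item[(G2)] If $(\mu_n)$ is weakly null in $C(K)^*$ and $(a_n)$ is weakly Cauchy in $C(K)$, then $\mu_n(a_n)\to0$ (the Dunford--Pettis property).
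\end{enumerate}

\subsection{Consequences of Baire's theorem}
A real subadditive function satisfies $0\le p(0)\le p(z)+p(-z)$. Hence
\begin{equation}\label{eq31}
|p(z)|\le\max\{p(z),p(-z)\}.
\end{equation}
The following lemma uses the argument of \cite[Lemma 3.3]{BB}.

\begin{lemma}\label{lem31}
Let $(p_n)$ be a null sequence on $Z$.
\begin{enumerate}
\item[(i)] For each $\eps>0$ there are $r>0$ and $N$ such that $|p_n(z)|\le\eps$ whenever $\|z\|\le r$ and $n\ge N$.
\item[(ii)] $(p_n)$ converges uniformly on compact sets.
\item[(iii)] If \eqref{eq12} holds on a closed convex cone $C$, then for each $R>0$,
$$\limsup_{n}\ \sup\{p_n(h):h\in C,\ \|h\|\le R\}\le0.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The closed sets $\{z: p_n(z)\le\eps/2\text{ for all }n\ge m\}$ cover $Z$. One of them contains a ball $b+rB_Z$. For $\|z\|\le r$ and $n$ large independently of $z$, we get $p_n(z)\le p_n(b+z)+p_n(-b)\le\eps$. We conclude by \eqref{eq31}.

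(ii) If $A$ is compact, take a finite $r$-net $\{z_i\}$ of $A\cup(-A)$. By (i) and \eqref{eq31}, $\sup_A|p_n|\le\max_ip_n(z_i)+\eps$ for $n\ge N$.

(iii) The closed sets $\{z\in C:p_n(z)\le m\lambda_n\text{ for all }n\}$ cover $C$. One of them contains $C\cap(b+rB_Z)$ for some $b\in C$ and $r>0$. Fix an integer $j\ge R/r$. If $h\in C$ and $\|h\|\le R$, then $b+h/j\in C\cap(b+rB_Z)$. Therefore
$$p_n(h)\le jp_n(h/j)\le j\big(m\lambda_n+p_n(-b)\big),$$
and the right side tends to $0$.
\end{proof}

We call a null sequence \emph{regular} if $0\le p_{n+1}\le p_n\le1$ and $p_n(\theta z)\le p_n(z)$ for all $n$, $z$ and $|\theta|\le1$.

\begin{lemma}\label{lem32}
For each null sequence $(p_n)$ there is a regular null sequence $(\tilde p_n)$ with $\tilde p_n\ge\min\{1,|p_n|\}$. Thus s-limitedness can be tested on regular null sequences.
\end{lemma}
\begin{proof}
Put $\tilde p_n(z):=\min\{1,\sup_{m\ge n,\,|\theta|\le1}p_m(\theta z)\}$. By \eqref{eq31} the supremum is at least $|p_n(z)|$. So $\tilde p_n$ is nonnegative, subadditive and lower semicontinuous, and the monotonicity conditions are clear. Lemma \ref{lem31}(ii), applied to the segment $[-z,z]$, gives $\tilde p_n(z)\to0$.
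\end{proof}

\subsection{Two lemmas on $F$-spaces}
In this subsection $K$ is a compact $F$-space and $(p_n)$ is a regular null sequence on $C(K)$. Functions are called \emph{disjoint} when their cozero sets are pairwise disjoint.

\begin{lemma}\label{lem33}
If $(d_n)$ is a bounded disjoint sequence in $C(K)$, then $p_n(d_n)\to0$.
\end{lemma}
\begin{proof}
Fix $\eps>0$ and an infinite set $I_0\subset\N$. It suffices to find $m\in I_0$ with $p_m(d_m)\le2\eps$. Let $M\ge\sup_n\|d_n\|$. By Lemma \ref{lem31}(i), there are integers $k\ge1$ and $N$ such that $p_n(z)\le\eps$ for $\|z\|\le M/k$ and $n\ge N$. The sets
$$W_\nu:=\{w\in C(K):p_\nu(w/k)\le\eps/k\}$$
increase and cover $C(K)$. For $I\subset\N$, let $U_I$ be the cozero set $\bigcup_{m\in I}\coz d_m$.

\emph{Claim. Let $I$ be infinite and let $V$ be a cozero set disjoint from $U_I$. There are an infinite $I'\subset I$, an integer $\nu$ and functions $w_m\in W_\nu$, $m\in I'$, such that}
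\begin{equation}\label{eq32}
\|w_m\|\le M,\qquad w_m=0\text{ on }V,\qquad w_m=d_m\text{ on }U_{I'}.
\end{equation}
Split $I$ into infinite sets $J_\nu$, $\nu\in\N$. If the claim fails, then for each $\nu$ there is $m_\nu\in J_\nu$ such that no element of $W_\nu$ satisfies \eqref{eq32} with $m=m_\nu$ and $I'=J_\nu$. Consider the function equal to $0$ on $V$ and to $d_{m_\nu}$ on $U_{J_\nu}$ for each $\nu$. These open sets are pairwise disjoint, so the function is continuous on the cozero set $U_I\cup V$. After extension and truncation it becomes an element $w\in C(K)$ with $\|w\|\le M$. But $w\in W_\nu$ for some $\nu$, which contradicts the choice of $m_\nu$. The claim is proved.

Set $V_0:=\emptyset$. For $j=1,\dots,k$, apply the claim to $(I_{j-1},V_{j-1})$ to obtain $I_j$, $\nu_j$ and $(w^j_m)_{m\in I_j}$, and put
$$y^j_m:=w^j_m-d_m,\qquad V_j:=V_{j-1}\cup\bigcup_{m\in I_j}\coz y^j_m.$$
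By \eqref{eq32}, the cozero set $V_j$ is disjoint from $U_{I_j}$, so the induction continues. Each $y^j_m$ vanishes on $V_{j-1}$. It also vanishes on $\coz d_m$ and equals $w_m^j$ elsewhere, so $\|y^j_m\|\le M$.

Take $m\in I_k$ larger than $N,\nu_1,\dots,\nu_k$. The functions $y^1_m,\dots,y^k_m$ are disjoint, hence their sum has norm at most $M$. From
$$d_m=\sum_{j=1}^k\frac{w^j_m}{k}-\frac1k\sum_{j=1}^ky^j_m$$
we obtain $p_m(d_m)\le k\cdot\eps/k+\eps=2\eps$.
\end{proof}

We now put
\begin{equation}\label{eq33}
q_n(x):=\sup\{p_n(y):y\in C(K),\ |y|\le|x|\}.
\end{equation}
The sequence $(q_n)$ need not tend to $0$ pointwise. However, it is nonincreasing, and it inherits the conclusions of Lemma \ref{lem31}(i) and Lemma \ref{lem33}. By the Riesz decomposition property,
\begin{equation}\label{eq34}
|x|\le|x'|+|x''|\ \Rightarrow\ q_n(x)\le q_n(x')+q_n(x'').
\end{equation}
The first part of the next proof is a standard device for Banach lattices; compare \cite{AB}.

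\begin{lemma}\label{lem34}
Let $(a_n)$ be a bounded sequence of nonnegative functions in $C(K)$, let $i\in\N$ and $\eps>0$. There is $N\ge i$ such that $u:=\max\{a_i,\dots,a_N\}$ satisfies
$$\limsup_n q_n\big((a_n-u)^+\big)\le\eps.$$
\end{lemma}
\begin{proof}
We first show that $q_j(u_{j+1}-u_j)\to0$ whenever $0\le u_0\le u_1\le\dots\le M$ in $C(K)$. Fix $\eta>0$ and an integer $k\ge M/\eta$. For $1\le l\le k$ set
$$y^l_j:=\min\{(l\eta-u_j)^+,\ (u_{j+1}-l\eta)^+\}.$$
For fixed $l$ the sequence $(y^l_j)_j$ is bounded and disjoint, since $y^l_j(s)>0$ means $u_j(s)<l\eta<u_{j+1}(s)$. If $u_{j+1}(s)-u_j(s)>3\eta$, then some $l\in\{1,\dots,k\}$ satisfies $u_j(s)+\eta\le l\eta\le u_j(s)+2\eta$, and then $y^l_j(s)\ge\eta$. Consequently
$$0\le u_{j+1}-u_j\le3\eta+k\sum_{l=1}^ky^l_j.$$
By \eqref{eq34} and Lemma \ref{lem33}, $\limsup_jq_j(u_{j+1}-u_j)\le\limsup_jq_j(3\eta\mathbf 1)$. The right side tends to $0$ with $\eta$, by Lemma \ref{lem31}(i).

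Suppose now that the lemma fails. We can then choose $i=N_0<N_1<\dots$ such that, with $u_j:=\max\{a_i,\dots,a_{N_j}\}$,
$$q_{N_{j+1}}\big((a_{N_{j+1}}-u_j)^+\big)>\eps\qquad(j\in\N).$$
Since $(a_{N_{j+1}}-u_j)^+\le u_{j+1}-u_j$ and $q_j\ge q_{N_{j+1}}$, this contradicts the first part.
\end{proof}

\subsection{Null sequences given by submeasures}
Let $\phi$ be a submeasure on an algebra $\mathcal A$ of subsets of $\Omega$. For a bounded function $x:\Omega\to\R$ we use the following variant of Ky Fan's functional, with $\sup\emptyset:=0$:
\begin{equation}\label{eq35}
\|x\|_\phi:=\inf_{E\in\mathcal A}\Big(\phi(E)+\sup_{\Omega\setminus E}|x|\Big).
\end{equation}
Taking unions of the sets $E$ shows that $\|\cdot\|_\phi$ is subadditive. It is also nondecreasing in $|x|$, and $0\le\|x\|_\phi\le\|x\|_\infty$. In particular it is $1$-Lipschitz for the supremum norm.

\section{The compact space}
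\subsection{The building block}
Let $\Gamma:=\N^\N$, with its usual complete metric. Enumerate the finite sequences of natural numbers, without repetition, as $(s_k)_{k\in\N}$. We write $s\preceq s'$ when $s$ is an initial segment of $s'$. Put
$$\Gamma_k:=\{\gamma\in\Gamma:s_k\preceq\gamma\}\quad(k\in\N),\qquad\Gamma_\infty:=\emptyset.$$
Let $\Nb:=\N\cup\{\infty\}$ be the one-point compactification of $\N$. We identify the subsets of $\Gamma$ with the points of the compact space $\{0,1\}^\Gamma$, and we define $L\subset\Nb\times\{0,1\}^\Gamma$ by
\begin{equation}\label{eq41}
L:=\{(k,S):k\in\N,\ S\subset\Gamma_k,\ |\Gamma_k\setminus S|\le k\}\ \cup\ \{(\infty,S):|S|\le1\}.
\end{equation}
We denote by $\kappa:L\to\Nb$ the first projection. Note that $(k,\Gamma_k)\in L$ for all $k\in\Nb$.

\begin{lemma}\label{lem41}
The space $L$ is compact, zero-dimensional and sequentially compact.
\end{lemma}
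\begin{proof}
For finite $k$, the fibre $\kappa^{-1}(k)$ is closed. Suppose that $S$ contains two distinct points $\gamma,\gamma'$. There is $m$ such that no $\Gamma_k$ with $k\ge m$ contains both. Then $\{(k,S'):k\ge m,\ \gamma,\gamma'\in S'\}$ is a neighbourhood of $(\infty,S)$ which misses $L$. So $L$ is closed, hence compact and zero-dimensional.

Let $(k_n,S_n)$ be a sequence in $L$. Passing to a subsequence and using Ramsey's theorem, we reach one of three cases.
\begin{itemize}
\item $k_n=k\in\Nb$ is constant. Then each $S_n$ differs from $\Gamma_k$ by a finite set.
\item The $k_n$ are finite and strictly increasing, and the $s_{k_n}$ are pairwise incomparable. Then the $S_n$ are pairwise disjoint.
\item The $k_n$ are finite and strictly increasing, and the $s_{k_n}$ are initial segments of one $\gamma_0\in\Gamma$. Then each $\gamma\ne\gamma_0$ lies in only finitely many $S_n$.
\end{itemize}
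In each case $\mathbf 1_{S_n}(\gamma)$ converges for all $\gamma$ outside a countable set. A diagonal subsequence therefore converges in $L$.
\end{proof}

\subsection{The space $K$}
We regard $\cc=2^{\aleph_0}$ as an initial ordinal and put $P:=L^{\cc}$. The space $P$ has $\cc$ clopen subsets, each depending on finitely many coordinates. A continuous map $h:P\to\Nb$ is determined by the clopen sets $\{h=k\}$, $k\in\N$. So there are at most $\cc$ such maps, and each depends on countably many coordinates.

Since $\cc$ has uncountable cofinality, we can assign to these maps, one after another, distinct nonzero ordinals $\alpha<\cc$ lying above the coordinates on which they depend. To the unused ordinals we attach the constant map $\infty$. This gives a family $(h_\alpha)_{\alpha<\cc}$ such that:
\begin{itemize}
\item every continuous map $P\to\Nb$ is some $h_\alpha$, and $h_0\equiv\infty$;
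\item $h_\alpha$ depends only on the coordinates in a countable set $D_\alpha\subset\alpha$.
\end{itemize}
We define the zero-dimensional compact space
\begin{equation}\label{eq42}
K:=\{x\in P:\kappa(x_\alpha)=h_\alpha(x)\text{ for all }\alpha<\cc\}.
\end{equation}

A set $D\subset\cc$ is \emph{saturated} if $D_\alpha\subset D$ for all $\alpha\in D$. Every countable set is contained in a countable saturated set. For saturated $D$ it makes sense to put
$$K_D:=\{y\in L^D:\kappa(y_\alpha)=h_\alpha(y)\text{ for all }\alpha\in D\}.$$
Each $y\in K_D$ has an extension $\hat y\in K$, defined by recursion on $\alpha$:
\begin{equation}\label{eq43}
\hat y_\alpha:=y_\alpha\quad(\alpha\in D),\qquad \hat y_\alpha:=\big(h_\alpha(\hat y),\Gamma_{h_\alpha(\hat y)}\big)\quad(\alpha\notin D).
\end{equation}
Hence the projection $\pi_D:K\to K_D$ is onto. In particular $K$ is infinite, because $K_{\{0\}}=\kappa^{-1}(\infty)$. When $D$ is countable, $K_D$ is sequentially compact by Lemma \ref{lem41}.

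\begin{lemma}\label{lem42}
Let $(B_k)_{k\in\N}$ be pairwise disjoint clopen subsets of $K$, and let $(\mu_n)$ be weak$^*$ null in $C(K)^*$. Then $\inf_k|\mu_k(B_k)|=0$.
\end{lemma}
\begin{proof}
Each $B_k$ is the trace on $K$ of a clopen subset of $P$, and these subsets can be made pairwise disjoint. The map equal to $k$ on the $k$-th of them and to $\infty$ elsewhere is continuous, so it is some $h_\alpha$. For $x\in K$ write $x_\alpha=(h_\alpha(x),S(x))$, and define the clopen sets
$$E_\gamma:=\{x\in K:\gamma\in S(x)\}\quad(\gamma\in\Gamma),\qquad V_k:=\bigcup_{s_j\preceq s_k}B_j\quad(k\in\N).$$
Let $k\in\N$, and for each $i\in\N$ let $\gamma_i\in\Gamma$ extend the concatenation $s_k{}^\frown i$. We claim that
\begin{equation}\label{eq44}
\mathbf 1_{E_{\gamma_i}}\longrightarrow\mathbf 1_{V_k}\quad\text{pointwise on $K$ as }i\to\infty.
\end{equation}
If $x\in B_j$ with $s_j\preceq s_k$, all the distinct points $\gamma_i$ lie in $\Gamma_j$, and at most $j$ of them lie outside $S(x)$. If $x\in B_j$ with $s_j\not\preceq s_k$, then $\Gamma_j\supset S(x)$ contains at most one $\gamma_i$. If $x$ lies in no $B_j$, then $|S(x)|\le1$. This proves \eqref{eq44}.

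Let $\delta>0$. The sets $G_N:=\{\gamma:|\mu_n(E_\gamma)|\le\delta\text{ for all }n\ge N\}$ cover $\Gamma$. By Baire's theorem, some $G_N$ is dense in some $\Gamma_l$, $l\in\N$. If $s_l\preceq s_k$, we can take all the $\gamma_i$ in $G_N$. Then \eqref{eq44} and dominated convergence give
$$|\mu_n(V_k)|\le\delta\qquad(n\ge N,\ s_l\preceq s_k).$$
Choose $k\ge N$ such that $s_k$ is an immediate successor of $s_l$. Then $V_k$ is the disjoint union of $V_l$ and $B_k$, so $|\mu_k(B_k)|\le2\delta$.
\end{proof}

\subsection{Extension of submeasures}
Let $\Clop(M)$ denote the algebra of clopen subsets of a zero-dimensional compact space $M$. We say that submeasures $\phi_n$ on $\Clop(M)$ \emph{converge to} $t\in M$ if $\phi_n(F)\to0$ for each clopen $F$ with $t\notin F$.

\begin{lemma}\label{lem43}
Let $h:M\to\Nb$ be continuous, let $M':=\{(x,S):x\in M,\ (h(x),S)\in L\}$, and let $\pi:M'\to M$ be the projection. Suppose that the submeasures $\phi_n$ on $\Clop(M)$ converge to $t$. Then there are submeasures $\phi'_n$ on $\Clop(M')$ which converge to $t':=(t,\Gamma_{h(t)})$ and satisfy
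$$\phi'_n(\pi^{-1}F)=\phi_n(F)\qquad(n\in\N,\ F\in\Clop(M)).$$
\end{lemma}
\begin{proof}
For $\gamma\in\Gamma$, consider the clopen set $R_\gamma:=\{(x,S)\in M':\gamma\in S\,\triangle\,\Gamma_{h(t)}\}$. Put $H_0:=\emptyset$ and, for $j\ge1$,
$$H_j:=\{h<j\}\ \text{ if }h(t)=\infty,\qquad H_j:=\{h\ne h(t)\}\ \text{ if }h(t)<\infty.$$
These sets are clopen and do not contain $t$. For every finite $G\subset\Gamma$ we have
\begin{equation}\label{eq45}
x\notin H_{|G|}\ \Rightarrow\ \pi^{-1}(x)\not\subset\bigcup_{\gamma\in G}R_\gamma.
\end{equation}
This is clear if $G$ is empty. Otherwise, when $h(t)=\infty$ we have $h(x)\ge|G|$, so $(x,\Gamma_{h(x)}\setminus G)$ belongs to $M'$ and avoids the union. When $h(t)<\infty$ we have $h(x)=h(t)$, and $(x,\Gamma_{h(t)})$ avoids it.

Let $\eps_n:=\sup_{j\ge1}\phi_n(H_j)/j$. Since $\phi_n\le1$ and $\phi_n(H_j)\to0$ for each $j$, we have $\eps_n\to0$. For $E\in\Clop(M')$ define
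$$\phi'_n(E):=\inf\Big\{\phi_n(F)+\eps_n|G|\ :\ E\subset\pi^{-1}F\cup\bigcup_{\gamma\in G}R_\gamma\Big\},$$
where $F$ runs over $\Clop(M)$ and $G$ over the finite subsets of $\Gamma$. This is a submeasure, and $\phi_n'(\pi^{-1}F_0)\le\phi_n(F_0)$ for all $F_0\in\Clop(M)$. Conversely, if $(F,G)$ is admissible for $E=\pi^{-1}F_0$, then $F_0\subset F\cup H_{|G|}$ by \eqref{eq45}. Hence $\phi_n(F_0)\le\phi_n(F)+\eps_n|G|$, and the required equality follows.

Finally, let $E$ be clopen with $t'\notin E$. The sets $R_\gamma$ and the sets $\pi^{-1}F$ with $t\notin F$ cover $M'\setminus\{t'\}$. By compactness, $E$ has an admissible pair $(F,G)$ with $t\notin F$. So $\phi'_n(E)\le\phi_n(F)+\eps_n|G|\to0$.
\end{proof}

\begin{proposition}\label{prop44}
Let $D$ be saturated, let $y_n\to y$ in $K_D$, and let $t:=\hat y$. There are submeasures $\phi_n$ on $\Clop(K)$ such that
\begin{equation}\label{eq46}
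p_n(x):=\|x-x(t)\mathbf 1\|_{\phi_n}
\end{equation}
defines a null sequence on $C(K)$, and
\begin{equation}\label{eq47}
p_n(b\circ\pi_D)\ge\min\{1,|b(y_n)-b(y)|\}\qquad(n\in\N,\ b\in C(K_D)).
\end{equation}
\end{proposition}
\begin{proof}
For $\alpha\le\cc$, the set $D\cup\alpha$ is saturated. We identify $\Clop(K_{D\cup\alpha})$ with a subalgebra $\mathcal A_\alpha$ of $\Clop(K)$ through the surjection $\pi_{D\cup\alpha}$. These algebras increase, and $\mathcal A_\cc=\Clop(K)$. At a limit ordinal, $\mathcal A_\alpha$ is the union of the preceding algebras, because a clopen set depends on finitely many coordinates.

On $\mathcal A_0=\Clop(K_D)$, let $\phi_n$ be the Dirac mass at $y_n$. We extend all the $\phi_n$ along this chain by recursion, keeping the property
$$\phi_n(E)\to0\qquad(E\in\mathcal A_\alpha,\ t\notin E).$$
At limit ordinals we take unions. If $\alpha\in D$, then $\mathcal A_{\alpha+1}=\mathcal A_\alpha$. If $\alpha\notin D$, then $K_{D\cup(\alpha+1)}$ is the space $M'$ of Lemma \ref{lem43} for $M=K_{D\cup\alpha}$ and $h=h_\alpha$. By \eqref{eq43}, the point $t'$ of that lemma is the projection of $t$. So the lemma gives the next step. At the end we obtain submeasures on $\Clop(K)$ which converge to $t$ and satisfy $\phi_n(\pi_D^{-1}F)=\mathbf 1_F(y_n)$.

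The functions \eqref{eq46} are subadditive and Lipschitz. Given $x$ and $\eps>0$, choose a clopen neighbourhood $O$ of $t$ on which $|x-x(t)|\le\eps$. Then $p_n(x)\le\phi_n(K\setminus O)+\eps$, so $p_n(x)\to0$.

To prove \eqref{eq47}, let $E$ be clopen with $\phi_n(E)<1$. Then $E$ contains no set $\pi_D^{-1}F$ with $F$ a clopen neighbourhood of $y_n$. By continuity of $b$, it follows that $\sup_{K\setminus E}|b\circ\pi_D-b(y)|\ge|b(y_n)-b(y)|$.
\end{proof}

\section{The proofs of the main results}
\begin{proof}[\bf Proof of Theorem \ref{thm21}]
(1) Let $A$ be s-limited and let $(\phi_n)$ satisfy (C1). We view $z\in Z$ as a function on $B_{Z^*}$ and put $p_n(z):=\|z\|_{\phi_n}$. Since
$$p_n(z)\le\phi_n(\{g:|g(z)|>\eps\})+\eps,$$
this is a null sequence. If $p_n(a)<\eta\le\eps$, there is a set $E$ with $\phi_n(E)<\eta$ outside which $|g(a)|<\eps$. Then $\phi_n(\{g:|g(a)|>\eps\})<\eta$. Thus $\sup_Ap_n\to0$ implies (C2).

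Conversely, suppose that (C1) implies (C2), and let $(p_n)$ be a regular null sequence. For $E\subset B_{Z^*}$ put
$$\phi_n(E):=\min\Big\{1,\ \inf\Big\{\sum_{i}p_n(w_i):E\subset\bigcup_{i}\{g:|g(w_i)|>1\}\Big\}\Big\}.$$
The infimum is over finite, possibly empty, families $(w_i)$ in $Z$, and it is $+\infty$ if no such cover exists. These are submeasures. They satisfy (C1), because $\phi_n(\{g:|g(z)|>\eps\})\le p_n(z/\eps)$.

Fix $\eps\in(0,1)$, and take $r\le1$ and $N$ as in Lemma \ref{lem31}(i). By (C2), for all large $n\ge N$ and each $a\in A$, there is a finite family $(w_i)$ with $\sum_ip_n(w_i)<\eps$ such that
$$g\in B_{Z^*}\text{ and }|g(w_i)|\le1\text{ for all }i\ \Rightarrow\ |g(a)|\le r.$$
The set $W:=B_Z+\sum_i[-1,1]w_i$ is closed, convex and symmetric. The implication above shows that $|g(a)|\le r$ on the polar of $W$, so $a\in rW$ by the bipolar theorem. Thus $a=z+\sum_i\theta_iw_i$ with $\|z\|\le r$ and $|\theta_i|\le1$, and $p_n(a)\le2\eps$. By Lemma \ref{lem32}, $A$ is s-limited.

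(2) For sufficiency, take the Dirac masses at the terms of a weak$^*$ null sequence, rescaled into $B_{Z^*}$. For necessity, suppose that finitely additive probabilities $\phi_n$ satisfy (C1) but not (C2). Along a subsequence there are $\eps,\delta>0$ and $a_n\in A\cup(-A)$ such that $E_n:=\{g:g(a_n)>\eps\}$ satisfies $\phi_n(E_n)\ge\delta$. The functionals $f_n(z):=\int_{E_n}g(z)\,d\phi_n(g)$ are weak$^*$ null by (C1), and $f_n(a_n)\ge\eps\delta$. So $A$ is not limited.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm22}]
One implication is in \eqref{eq13}. For the other, let $(p_n)$ be a regular null sequence and define $q_n$ by \eqref{eq33}.

We first show that $p_n(a_n)\to0$ for each weakly null sequence $(a_n)$. Let $\eps>0$. For each $i\ge1$, Lemma \ref{lem34} gives $u^i=\max\{|a_i|,\dots,|a_{N_i}|\}$ with
$$\limsup_nq_n\big((|a_n|-u^i)^+\big)\le2^{-i}\eps.$$
The continuous functions $v_k:=\min\{u^1,\dots,u^k\}$ decrease. They tend to $0$ pointwise, because $v_k\le\sup_{n\ge k}|a_n|$. By Dini's theorem $\|v_k\|\to0$. By Lemma \ref{lem31}(i), we can fix $k$ with $\limsup_nq_n(v_k)\le\eps$. Since
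$$|a_n|\le v_k+\sum_{i=1}^k(|a_n|-u^i)^+,$$
\eqref{eq34} gives $\limsup_np_n(a_n)\le2\eps$.

Now let $A$ be weakly precompact, and suppose that $\sup_Ap_n\not\to0$. As $(p_n)$ is nonincreasing, there are $\delta>0$ and $a_n\in A$ with $p_n(a_n)>2\delta$ for all $n$. For the same reason, this remains true when $(a_n)$ is replaced by a subsequence. So we may assume that $(a_n)$ is weakly Cauchy. Choose $m_n\ge n$ with $p_{m_n}(a_n)<\delta$. The sequence $(a_{m_n}-a_n)$ is weakly null, and
$$p_n(a_{m_n}-a_n)\ge p_{m_n}(a_{m_n})-p_{m_n}(a_n)>\delta.$$
This contradicts the first part.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm23}]
Let $K$ be the space \eqref{eq42}.

(1) Suppose that $(\mu_n)$ is weak$^*$ null and not weakly null. Then it is not relatively weakly compact. By (G1), there are $\delta>0$, pairwise disjoint open sets $O_k$ and integers $n_k$ with $|\mu_{n_k}(O_k)|>\delta$ for all $k$. Necessarily $n_k\to\infty$, since each $\mu_n$ has finite variation. By regularity there are clopen sets $B_k\subset O_k$ with $|\mu_{n_k}(B_k)|>\delta$. This contradicts Lemma \ref{lem42}, applied to $(\mu_{n_k})_k$. So $C(K)$ is a Grothendieck space. By (G2), its weakly precompact subsets are limited.

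(2) Suppose that $A$ is s-limited and not relatively compact. By \eqref{eq13}, there are $c>0$ and a weakly Cauchy sequence $(a_n)$ in $A$ with $\|a_n-a_m\|\ge c$ for $n\ne m$. The sequence $z_n:=a_{2n}-a_{2n+1}$ is weakly null.

By the Stone--Weierstrass theorem, each $z_n$ depends on countably many coordinates. Hence there are a countable saturated set $D$ and functions $b_n\in C(K_D)$ with $z_n=b_n\circ\pi_D$. Choose $y_n\in K_D$ with $|b_n(y_n)|\ge c$. Since $K_D$ is sequentially compact, we may pass to a subsequence of $(z_n,y_n)$ and assume that $y_n\to y$. Let $(p_n)$ be given by Proposition \ref{prop44}. We have $b_n(y)=z_n(\hat y)\to0$, so \eqref{eq47} gives
$$\liminf_np_n(z_n)\ge\min\{1,c\}.$$
But $p_n$ is even and $z_n\in A-A$, so $p_n(z_n)\le2\sup_Ap_n\to0$. This is a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm24}]
(1) Let $(p_n)$ be a null sequence on $Z_t$ satisfying \eqref{eq12} on $C_t$. By \eqref{eq31}, it suffices to show that $\limsup_np_n(x_n)\le0$ for each sequence $(x_n)$ in $B_{Z_t}$.

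Extend $p_n$ to $C(K)$ by $x\mapsto p_n(x-x(t)\mathbf 1)$. Apply Lemma \ref{lem32} to this null sequence, and let $q_n$ be associated with $\tilde p_n$ by \eqref{eq33}. For $\eps\in(0,1)$, Lemma \ref{lem34} gives $u=\max\{|x_0|,\dots,|x_N|\}\in B_{Z_t}$ with $\limsup_nq_n((|x_n|-u)^+)\le\eps$. We write
$$x_n=u+(x_n-u)^++h_n,\qquad h_n:=\min\{x_n-u,0\}\in C_t,\quad\|h_n\|\le2.$$
We have $p_n(u)\to0$, and $\limsup_np_n(h_n)\le0$ by Lemma \ref{lem31}(iii). Since $(x_n-u)^+\le(|x_n|-u)^+$ and $\eps<1$, we also have $\limsup_np_n((x_n-u)^+)\le\eps$. Hence $\limsup_np_n(x_n)\le\eps$.

(2) Let $t\in K$, and let $(f_n)$ be weak$^*$ null in $Z_t^*$ and satisfy \eqref{eq12} on $C_t$. We represent $f_n$ by a Radon measure $\nu_n$ on $K\setminus\{t\}$. By Lemma \ref{lem31}(iii),
$$\|\nu_n^-\|=\sup\{f_n(h):h\in C_t,\ \|h\|\le1\}\to0.$$
The measures $\mu_n(x):=f_n(x-x(t)\mathbf 1)$ on $K$ agree with $\nu_n$ off $t$. They are weak$^*$ null, hence weakly null by Theorem \ref{thm23}. So $\nu_n(K\setminus\{t\})\to0$, and
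$$\|f_n\|=\nu_n(K\setminus\{t\})+2\|\nu_n^-\|\to0.$$
Thus $C_t$ has (L).

Now take $D=\{0\}$ and distinct points $\gamma_n\in\Gamma$. The points $y_n:=(\infty,\{\gamma_n\})$ are isolated in $K_D$ and converge to $y:=(\infty,\emptyset)$. Let $t=\hat y$ and $(\phi_n)$ be as in Proposition \ref{prop44}. On $Z_t$ put $p_n^+(x):=\|x^+\|_{\phi_n}$. These functions are Lipschitz, and they are subadditive because $(x+x')^+\le x^++x'^+$. They tend to $0$ pointwise. They vanish on $C_t$, so \eqref{eq12} holds. However, by \eqref{eq47}, the functions $x_n:=\mathbf 1_{\{y_n\}}\circ\pi_D\in B_{Z_t}$ satisfy $p_n^+(x_n)\ge1$. So $C_t$ fails (S).
\end{proof}

\section{Appendix: Two further consequences}
The s-limited sets can also be described by linear maps, if the target is not required to be locally convex. Theorems \ref{thm22} and \ref{thm23} therefore apply to such maps.

\begin{proposition}\label{prop61}
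For a nonempty bounded subset $A$ of a Banach space $Z$, the following are equivalent.
\begin{enumerate}
\item[(a)] $A$ is s-limited.
\item[(b)] Every pointwise null sequence of continuous homomorphisms from $Z$ into an abelian topological group converges uniformly on $A$.
\item[(c)] Every pointwise null sequence of continuous linear maps from $Z$ into a metrizable topological vector space converges uniformly on $A$.
\end{enumerate}
\end{proposition}
\begin{proof}
The topology of an abelian topological group is generated by its continuous invariant pseudometrics $d$. If $(T_n)$ is as in (b), then $z\mapsto d(T_nz,0)$ is a null sequence. So (a) implies (b), and (b) clearly implies (c).

If (a) fails, the proof of Theorem \ref{thm21}(1) gives a null sequence $p_n=\|\cdot\|_{\phi_n}$ which does not converge uniformly on $A$. Each $p_n$ satisfies $p_n(\theta z)\le p_n(z)\le\|z\|$ for $|\theta|\le1$, so it induces an $F$-norm on the vector space $Z/\{p_n=0\}$. Equip the algebraic direct sum of these spaces with the sum of their $F$-norms. Let $T_nz$ be the class of $z$ in the $n$-th summand. Then $T_nz$ has $F$-norm $p_n(z)$, and (c) fails.
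\end{proof}

Haydon \cite{Ha} constructed an infinite-dimensional Grothendieck space $C(K)$ containing no copy of $\ell_\infty$. Our space is another such example.

\begin{corollary}\label{cor62}
Let $K$ be as in Theorem \ref{thm23}, and let $K'$ be a compact $F$-space. Every bounded linear operator $T:C(K')\to C(K)$ maps weakly precompact sets to relatively norm compact sets. In particular, $C(K)$ contains no copy of $\ell_\infty$.
\end{corollary}
\begin{proof}
If $(p_n)$ is a null sequence on $C(K)$, then $(p_n\circ T)$ is a null sequence on $C(K')$. So $T$ preserves s-limited sets, and Theorems \ref{thm22} and \ref{thm23} give the first assertion. For the second, apply it to the unit vectors of $\ell_\infty=C(\beta\N)$.
\end{proof}

\end{document}
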